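# Critical thresholds and ideal denoising in the vertical block thresholding family

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vertical block thresholding prunes the tree of empirical wavelet coefficients by comparing $\ell_p$-means with a threshold. Autin, Freyermuth and von Sachs computed its maxisets for the threshold $m\epsilon\sqrt{\log(1/\epsilon)}$, $m\ge4\sqrt3$. For every $p>2$, we replace this assumption by a necessary and sufficient condition. The critical threshold is $m_*\epsilon(\log(1/\epsilon))^{1/2-1/p}$ with an explicit $m_*$, and their maxiset identity holds at this value exactly when $p\ge4$. For $p\le2$ it holds from $3\epsilon$ upwards. We then optimize jointly over $p$ and the threshold. The largest attainable maxiset is strictly increasing in $p$ on $[1,2]$ and strictly decreasing on $[2,\infty]$.

**AMS subject classifications:** 62G05, 62G20, 41A25, 42C40.

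**Keywords and phrases:** CART, critical threshold, Hard Tree estimator, maxisets, tree structure, wavelet estimators.

## 1. Introduction

A wavelet thresholding rule involves two choices: the statistic that decides whether a coefficient survives, and the value with which this statistic is compared. In the rules of Donoho and Johnstone [7] the statistic is the coefficient itself. Tree-structured rules pool each coefficient with its descendants. Examples are the CART-like estimator (Engel [9], Donoho [6]) and the Hard Tree estimator (Autin [2]).

Autin, Freyermuth and von Sachs [3] placed these two examples at $p=2$ and $p=\infty$ in the *Vertical Block Thresholding* (VBT) family $(\hat f_p)_{1\le p\le\infty}$. Their Theorem 5.1 gives the maxiset

$$MS\big(\hat f_p,\lambda_\epsilon^{4s/(1+2s)}\big)=\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_{2/(1+2s),p}\tag{1}$$

for the threshold $\lambda_\epsilon=m\epsilon\sqrt{\log(1/\epsilon)}$, $m\ge4\sqrt3$. These spaces grow with $p$, so Hard Tree is ideal at this common threshold. The joint choice of $p$ and of the threshold was left open in [3] and in Freyermuth's thesis [10].

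Two related problems have been treated. Thresholds depending on $p$, and the advantage they give to $\ell_2$-means, were studied in [4] for non-overlapping horizontal blocks, under sufficient conditions on the threshold. For $p=2$, VBT is a penalized least squares method. Model selection theory then allows a large constant multiple of $\epsilon$ as threshold and describes the maxiset (Massart [13], Autin et al. [5]). The absence of a logarithm at $p=2$ is therefore not new. Neither approach covers the VBT family, whose blocks are random and nested and whose criterion is not quadratic for $p\neq2$.

Our main result, Theorem 5.1, identifies for each $p>2$ exactly which thresholds satisfy (1). It also allows logarithmic factors in the rate. For every finite $p$, the space in (1) is reached at a strictly faster rate than in [3]. Theorem 5.2 then solves the joint optimization problem, and reverses the ranking of [3] on $[2,\infty]$.

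The proof in [3] uses the fact that, with high probability, all noise variables are below the threshold. This fails at the thresholds considered here. We analyze instead the pruning recursion, which also governs parking on the binary tree (Aldous et al. [1]). For $2<p<\infty$ a spurious branch is typically caused by one large noise value, as for branching random walks with stretched exponential steps (Gantert [11], Dyszewski et al. [8]). We borrow this idea and prove the estimates that we need.

Sections 2, 3 and 4 present the model, the estimators and the maxiset approach. Section 5 states the results, Section 6 concludes, and Section 7 contains the proofs.

## 2. Model and background

### 2.1. Wavelet setting and model

Expand $f\in L_2([0,1])$ in a periodized orthonormal wavelet basis as $f=\alpha\phi+\sum_v\theta_v\psi_v$, where $v=(j,k)$, $j\ge0$, $0\le k<2^j$. The observations are

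$$\hat\alpha=\alpha+\epsilon\xi,\qquad\hat\theta_v=\theta_v+\epsilon\xi_v,$$

with independent standard Gaussian noise variables.

By a *threshold* we mean a continuous function $\lambda_\epsilon=\epsilon t_\epsilon<1$, defined for small $\epsilon$, such that $t_\epsilon\ge3$ and $\lambda_\epsilon\to0$ as $\epsilon\to0$. We fix $s>0$ and put

$$r=\frac2{1+2s},\qquad L_\epsilon=\log\frac1\epsilon,\qquad a_p=\Big(\frac12-\frac1p\Big)_+,\qquad j_\lambda=\max\big(0,\lceil\log_2\lambda^{-2}\rceil\big).$$

Thus $2-r=4s/(1+2s)$.

### 2.2. Tree-structured wavelet estimators

The children of $(j,k)$ are $(j+1,2k)$ and $(j+1,2k+1)$. Let $\mathcal T_J$ be the set of nodes of level $j<J$. Within $\mathcal T_J$ we use the following notation.

- The *height* of $v=(j,k)$ is $h(v)=J-j$.
- $\mathcal P(v)$ consists of $v$ and its ancestors, and $\mathcal C(v)$ of $v$ and its descendants.
- A *tree* is a possibly empty set $S$ such that $\mathcal P(v)\subseteq S$ for all $v\in S$.
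- We write $S^c=\mathcal T_J\setminus S$. The *boundary* $\partial S$ is the set of nodes of $S^c$ whose strict ancestors all lie in $S$.
- A *subtree rooted at $v$* is a connected subset of $\mathcal C(v)$ containing $v$.

A *tree-structured estimator* has the form $\hat\alpha\phi+\sum_{v\in\hat T}\hat\theta_v\psi_v$, where $\hat T$ is a data-dependent tree.

## 3. Vertical block thresholding estimators

For a finite nonempty set $S$, put $\|x/S\|_p=(|S|^{-1}\sum_{v\in S}|x_v|^p)^{1/p}$, with the maximum when $p=\infty$. We also write $\|x_S\|^2=\sum_{v\in S}x_v^2$.

**Definition 3.1** ([3]). Given $(x_v)_{v\in\mathcal T_J}$ and $t>0$, define sets $\mathcal E_v=\mathcal E_v(x,t)$ from the finest level to the root. Let $\mathcal F_v$ be the union of $\{v\}$ and of the sets $\mathcal E_{v'}$ of its children. Put $\mathcal E_v=\mathcal F_v$ if $\|x/\mathcal F_v\|_p>t$, and $\mathcal E_v=\emptyset$ otherwise. The selected tree is $\mathcal T_J^p(x,t)=\mathcal E_{(0,0)}$. The estimator $\hat f_p$ uses $\hat T=\mathcal T^p_{j_{\lambda_\epsilon}}(\hat\theta,\lambda_\epsilon)$.

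The second inclusion below is from [3]. The first allows us to compare rules with different thresholds.

**Proposition 3.1.** *For $1\le p<q\le\infty$,*

$$\mathcal T^q_J(x,tJ^{1/p-1/q})\subseteq\mathcal T_J^p(x,t)\subseteq\mathcal T_J^q(x,t).$$

## 4. Maxiset approach

The maxiset of an estimator $\hat f$ at a rate $\nu_\epsilon$ is

$$MS(\hat f,\nu_\epsilon)=\Big\{f\in L_2:\ \limsup_{\epsilon\to0}\nu_\epsilon^{-1}\,\mathbb E\|\hat f-f\|_2^2<\infty\Big\}.$$

At a given rate, an estimator with a larger maxiset is preferred. In (1) the rate is tied to the threshold. To compare different thresholds at one rate, we need the scale

$$\rho_\beta(\lambda)=\lambda^{2-r}(1+|\log\lambda|)^\beta,\qquad\lambda>0,\ \beta\in\mathbb R.$$

It satisfies

$$\rho_\beta(x\lambda)\le x^{2-r}(1+|\log x|)^{|\beta|}\rho_\beta(\lambda),\qquad x>0.\tag{2}$$

## 5. Main results

### 5.1. Functional spaces: Definitions and embeddings

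**Definition 5.1.** Let $B_p(f,\lambda)$ be the sum of $\theta_v^2$ over the nodes, of all levels, that do not belong to $\mathcal T^p_{j_\lambda}(\theta,\lambda)$. Put

$$\mathcal W_p^\beta=\Big\{f\in L_2:\ \sup_{\lambda>0}B_p(f,\lambda)/\rho_\beta(\lambda)<\infty\Big\}.$$

Only small values of $\lambda$ matter here. For $\beta=0$, the condition on the levels $j\ge j_\lambda$ defines $\mathcal B_{2,\infty}^{s/(1+2s)}$, understood through wavelet coefficients. The condition on the levels $j<j_\lambda$ defines the space $W_{r,p}$ of [3]. Hence $\mathcal W_p^0$ is the right-hand side of (1).

**Proposition 5.1.** *There is a function $f_\beta$ such that, for every $p$, $B_p(f_\beta,\lambda)\asymp\rho_\beta(\lambda)$ as $\lambda\to0$.*

**Proposition 5.2.** *For $1\le p<q\le\infty$,*

$$\mathcal W_p^\beta\subsetneq\mathcal W_q^\beta\subsetneq\mathcal W_p^{\beta+(2-r)(1/p-1/q)}.$$

In particular, the maxisets in (1) are pairwise distinct. In [3], strictness was stated for $(p,q)=(2,\infty)$, and only after lowering the Besov index.

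### 5.2. Maxiset results

For independent standard Gaussian variables $\xi_1,\dots,\xi_n$, let

$$\Pi_n(t)=\mathbb P\big(\|\xi/\{1,\dots,n\}\|_p>t\big).$$

This is the probability that a single noise path of length $n$ passes the test.

**Theorem 5.1.** *Let $s>0$, $\beta\in\mathbb R$, $1\le p\le\infty$, and let $\lambda_\epsilon=\epsilon t_\epsilon$ be any threshold.*

1. *There are constants $K,C$, depending only on $p$, such that for all $f$ and $\epsilon$,*
$$B_p(f,\lambda_\epsilon/K)\le C\,\mathbb E\|\hat f_p-f\|_2^2.\tag{3}$$
*Consequently $MS(\hat f_p,\rho_\beta(\lambda_\epsilon))\subseteq\mathcal W_p^\beta$.*
2. *If $p\le2$, then $MS(\hat f_p,\rho_\beta(\lambda_\epsilon))=\mathcal W_p^\beta$.*
3. *If $p>2$, this equality holds if and only if, as $\epsilon\to0$,*
$$\Pi_{n_\epsilon}(t_\epsilon)=O\big(t_\epsilon^2\,2^{-n_\epsilon}\big),\qquad\text{where }n_\epsilon=\big\lceil\log_2\big(1/\rho_\beta(\lambda_\epsilon)\big)\big\rceil.\tag{4}$$

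To make (4) explicit, put

$$m_*=\sqrt{2\log2}\,\Big(\frac{4s}{(1+2s)\log2}\Big)^{\frac12-\frac1p},\qquad2<p\le\infty.$$

Note that $m_*<2$.

**Corollary 5.1.** *Let $2<p\le\infty$ and $\lambda_\epsilon=m\epsilon L_\epsilon^a$, with $m,a>0$. Then (1) holds if and only if one of the following is true:*

- *$a>a_p$;*
- *$a=a_p$ and $m>m_*$;*
- *$a=a_p$, $m=m_*$ and $p\ge4$.*

*If $a<a_p$, or if $a=a_p$ and $m<m_*$, the maxiset is empty.*

For $a=1/2$, the assumption $m\ge4\sqrt3$ of [3] can thus be deleted for every finite $p$. For $p=\infty$ it becomes $m\ge\sqrt{8s/(1+2s)}$. Taking $a=a_p$ improves the rate on the same space from $(\epsilon^2L_\epsilon)^{2s/(1+2s)}$ to $(\epsilon^2L_\epsilon^{1-2/p})^{2s/(1+2s)}$.

We now fix the rate $\rho_\beta(\epsilon)$ and let both parameters vary. The rate used in [3] corresponds to $\beta=2s/(1+2s)$.

**Theorem 5.2.** *Let $\beta\in\mathbb R$ and $\mathcal M_p=\mathcal W_p^{\beta-(2-r)a_p}$.*

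1. *For every threshold, $MS(\hat f_p,\rho_\beta(\epsilon))\subseteq\mathcal M_p$. Equality holds for $\lambda_\epsilon=3\epsilon L_\epsilon^{a_p}$, which depends neither on $s$ nor on $\beta$.*
2. *$\mathcal M_p\subsetneq\mathcal M_q$ if $1\le p<q\le2$, and $\mathcal M_q\subsetneq\mathcal M_p$ if $2\le p<q\le\infty$.*
3. *$\mathcal M_2$ contains the maxiset, at this rate, of every tree-structured estimator with $\hat T\subseteq\mathcal T_{j_\epsilon}$.*

## 6. Conclusions

At a common threshold for which (1) holds, a larger $p$ gives a strictly larger maxiset. For $p>2$, however, the noise forces the threshold up by the factor $L_\epsilon^{1/2-1/p}$, and this costs more than the larger $p$ gains. After tuning, $p=2$ is the only ideal choice in the family.

Two finer questions are not settled here. We have not optimized the constant $3$ for $p\le2$. Also, when (4) fails although $\liminf t_\epsilon L_\epsilon^{-a_p}=m_*$, we show that the maxiset is a proper subset of $\mathcal W_p^\beta$ but do not identify it.

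## 7. Appendix

The positive constants $c,C$ may change from line to line.

### 7.1. Proof of Proposition 3.1

The equivalence in the first assertion below is Lemma 8.3 of [3].

**Lemma 7.1.** *Let $T=\mathcal T_J^p(x,t)$.*

1. *$\mathcal E_v\ne\emptyset$ if and only if $\|x/S\|_p>t$ for some subtree $S$ rooted at $v$. The sets $\mathcal E_v$ grow with $p$, $J$ and each $|x_{v'}|$, and shrink as $t$ grows.*
2. *For every tree $S$, $\|x/(T\setminus S)\|_p>t$ and $\|x/(S\setminus T)\|_p\le t$, whenever the set concerned is nonempty.*
3. *Every leaf $v$ of $T$ has $|x_v|>t$. If $\mathcal E_b=\emptyset$, then $|x_v|\le t\,h(b)^{1/p}$ on $\mathcal C(b)$.*

*Proof.* For $p<\infty$, put $w_v=|x_v/t|^p$ and $X_v=\sum_{v'\in\mathcal E_v}(w_{v'}-1)$. Then $\mathcal E_v\neq\emptyset$ exactly when $X_v>0$, and

$$X_v=\Big(w_v-1+\sum_{v'\text{ child of }v}X_{v'}\Big)_+.\tag{5}$$

By induction, $X_v$ is the maximum of $0$ and of the sums of $w-1$ over subtrees rooted at $v$. This gives the equivalence, which is immediate for $p=\infty$.

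A node $v'\in\mathcal C(v)$ lies in $\mathcal E_v$ exactly when all the sets $\mathcal E$ along the path from $v$ to $v'$ are nonempty. In that case $\mathcal E_v\cap\mathcal C(v')=\mathcal E_{v'}$. Monotonicity follows.

The set $T\setminus S$ is a disjoint union of nonempty sets $\mathcal E_b$. The set $S\setminus T$ is a disjoint union of subtrees rooted at nodes $b$ with $\mathcal E_b=\emptyset$. This proves 2. For 3, use $\mathcal E_v=\{v\}$ at a leaf, and apply 1 to the path from $b$ to $v$. □

To prove the first inclusion of Proposition 3.1, let $S$ be a subtree rooted at $v$ with $\|x/S\|_q>tJ^{1/p-1/q}$. Suppose that $\mathcal E_v$ is empty for the parameters $(p,t)$. Then Lemma 7.1 gives

$$\|x/S\|_q\le\|x/S\|_p^{p/q}\,\|x/S\|_\infty^{1-p/q}\le tJ^{1/p-1/q},$$

a contradiction. The second inclusion is monotonicity in $p$. □

### 7.2. Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Give all coefficients of level $j$ the value $\vartheta_j=2^{-j/r}(j+j_0)^{\beta/r}$. Since $r<2$, we can choose $j_0$ so that $\sup_j\vartheta_{j+1}/\vartheta_j<2^{-1/2}$. Let $i(\lambda)$ be the number of levels with $\vartheta_j>\lambda$. As $\lambda\to0$,

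$$\vartheta_{i(\lambda)}\asymp\lambda,\qquad2^{i(\lambda)}\asymp\rho_\beta(\lambda)/\lambda^2.\tag{6}$$

For small $\lambda$ we have $i(\lambda)\le j_\lambda$, and the selected tree is $\mathcal T_{i(\lambda)}$ for every $p$. Hence $B_p(f_\beta,\lambda)=\sum_{j\ge i(\lambda)}2^j\vartheta_j^2\asymp\rho_\beta(\lambda)$. □

*Proof of Proposition 5.2.* Proposition 3.1 and monotonicity in $J$ give, for $\lambda<1$,

$$B_q(f,\lambda)\le B_p(f,\lambda)\le B_q\big(f,\lambda j_\lambda^{1/p-1/q}\big).$$

Both inclusions follow. The second is strict by Proposition 5.1.

For the first, fix $r/2<\varsigma<1$. For large integers $l$, put

$$\lambda_l=2^{-l^2/2},\qquad A_l=2\lambda_ll^{2/q},\qquad M_l=\lfloor\rho_\beta(\lambda_l)/A_l^2\rfloor=2^{(r/2+o(1))l^2}.$$

Choose $M_l$ descendants of $(l,1)$ at level $l^2-1$ that have distinct ancestors at level $\lfloor\varsigma l^2\rfloor$. Give them the coefficient $A_l$. The nodes $(l,1)$ have disjoint sets of descendants, so these packets do not interfere. Set all other coefficients to zero.

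If $\lambda\le\lambda_l$, packet $l$ lies in $\mathcal T^q_{j_\lambda}(\theta,\lambda)$ by Lemma 7.1(3). Thus (2) gives

$$B_q(f,\lambda)\le\sum_{\lambda_l<\lambda}\rho_\beta(\lambda_l)\le C\rho_\beta(\lambda).$$

On the other hand, a subtree rooted at $(l,1)$ with $k$ nonzero coefficients has at least $k(1-\varsigma)l^2$ nodes. Its $\ell_p$-mean is therefore at most $\lambda_l'=A_l((1-\varsigma)l^2)^{-1/p}$. Hence $B_p(f,\lambda_l')\ge M_lA_l^2\sim\rho_\beta(\lambda_l)$. Since $\lambda_l'/\lambda_l\to0$, (2) shows that $f\notin\mathcal W_p^\beta$. □

### 7.3. Proof of the maxiset results

From now on $\mu=\theta/\epsilon$, $y=\mu+\xi$ and $e(b)=\|\mu_{\mathcal C(b)}\|^2$. For the estimator under study, put $R=\epsilon^{-2}\mathbb E\|\hat f-f\|_2^2$. Recall that $|y_v|$ stochastically dominates $|\xi_v|$.

#### 7.3.1. Technical lemmas and their proof

The first lemma sharpens the logarithmic factor in Lemma 8.2 of [3], using the same dyadic slicing.

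**Lemma 7.2.** *Let $f\in\mathcal W_p^\beta$, $\lambda<1$, $J=j_\lambda$ and $N=\rho_\beta(\lambda)/\lambda^2$. The tree $\mathcal T_J^p(\theta,2\lambda)$ has at most $CN$ leaves and at most $CJ^{2a_p}N$ nodes, with $C$ independent of $\lambda$.*

*Proof.* For $l\ge1$, put $U_l=\mathcal T_J^p(\theta,2^l\lambda)$, $D_l=U_l\setminus U_{l+1}$ and $N_l=(2^l\lambda)^{-2}\|\theta_{D_l}\|^2$. The trees $U_l$ decrease and are eventually empty. Since $\|\theta_{D_l}\|^2\le B_p(f,2^{l+1}\lambda)$, (2) gives $\sum_lN_l\le CN$.

A leaf of $U_l$ is either a leaf of $U_{l+1}$ or a node of $D_l$ with $|\theta_v|>2^l\lambda$. So $U_1$ has at most $\sum_lN_l$ leaves. Multiplying by $J$ bounds its size when $p=\infty$.

For finite $p$, use $\|\theta/D_l\|_p>2^l\lambda$. If $p\le2$, this gives $|D_l|\le N_l$. If $p>2$, combine it with the bound $|\theta_v|\le2^{l+1}\lambda J^{1/p}$ on $D_l$ to get $|D_l|\le2^{p-2}J^{1-2/p}N_l$. Sum over $l$. □

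**Lemma 7.3.** *For any node $b$, the probability that some subtree $S$ rooted at $b$ satisfies $\|\xi_S\|^2>8|S|$ is at most $1/4$. Moreover, there is a random variable $\zeta\ge0$, whose mean is bounded by an absolute constant, such that all trees $S$ satisfy*

$$|S|/100-\zeta\le\|\xi_S\|^2\le8|S|+\zeta.$$

*Consequently every tree-structured estimator satisfies, with absolute constants,*

$$R\asymp1+\mathbb E|\hat T|+\mathbb E\sum_{v\notin\hat T}\mu_v^2.\tag{7}$$

*Proof.* The number of subtrees with $k$ nodes and a given root is at most the $k$-th Catalan number, hence at most $4^{k-1}$. Also

$$\mathbb Ee^{\frac7{16}(\chi_k^2-8k)}=(8e^{-7})^{k/2}\le10^{-k},\qquad\mathbb Ee^{50(k/100-\chi_k^2)}=(e/101)^{k/2}\le6^{-k}.\tag{8}$$

A union bound proves the first assertion. For the second, let $\zeta$ be the largest violation of the two inequalities, bound it by the sum of all violations, and use $x_+\le e^x$. Finally, $R=1+\mathbb E\|\xi_{\hat T}\|^2+\mathbb E\sum_{v\notin\hat T}\mu_v^2$. □

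In the rest of this subsection $p>2$. For $A>0$, let $\tau_n=\tau_n(A)$ be the unique positive solution of

$$\Pi_n(\tau_n)=A\tau_n^22^{-n},\qquad\text{and put}\quad\sigma=A\tau_n^2/n.$$

Condition (4) says that, for some $A$, $t_\epsilon\ge\tau_{n_\epsilon}(A)$ for all small $\epsilon$.

The unnormalized $\ell_p$-norm of $(\xi_1,\dots,\xi_n)$ is $1$-Lipschitz, has mean $o(\sqrt n)$ and is at least $|\xi_1|$. Gaussian concentration therefore gives $\Pi_n(xn^{a_p})=e^{-nx^2/2+o(n)}$ for each $x>0$. It follows that

$$\tau_n\sim\sqrt{2\log2}\;n^{a_p}.\tag{9}$$

In particular $\sigma\le2A$ for large $n$, and $\sigma\to0$ if $p<\infty$. In Lemmas 7.4–7.6, constants depend only on $p$, while $n$ is large enough in terms of $p$ and of the sequence of thresholds.

For $p<\infty$, put $\gamma=2/p$, $\delta=9^{-1/(1-\gamma)}$ and $u=t(\delta n)^{1/p}$. For $p=\infty$, put $u=t$. When $t\sim\sqrt{2\log2}\,n^{a_p}$, we have $u\asymp\sqrt n$. For $p<\infty$ we also have $t^2\ge n^{1-\gamma}$, so that

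$$|x|\le u\ \Longrightarrow\ |x/t|^p\le x^2/9.\tag{10}$$

**Lemma 7.4.** *Let $2<p<\infty$ and $t\sim\sqrt{2\log2}\,n^{a_p}$. Put $w=|\xi/t|^p$, $\bar w=w\wedge n$, $w'=w\mathbf 1\{w\le\delta n\}$ and $H(x)=\mathbb P(w>x)$. There are $0<\eta\le1/4$ and $0<\kappa<\kappa'<1$ such that*

$$H\big(\max(\delta n,z-d)\big)\le C2^{\kappa d}H(z)\qquad\text{for }(1-\eta)n\le z\le n,\ d\ge0,\tag{11}$$

$$\mathbb E2^{\kappa'\bar w}\le1+Ct^{-p},\qquad\mathbb E4^{w'}\le1.2,\qquad\mathbb E[4^{w'};w>1/2]\le e^{-ct^2}.\tag{12}$$

*Proof.* On $[\delta n,n]$, Mills' ratio gives $H(x)\asymp n^{-1/2}e^{-t^2x^\gamma/2}$. Moreover $t^2n^\gamma/2\sim n\log2$.

The chord of $x\mapsto x^\gamma$ over $[\delta,1]$ has slope less than $1$. Choose $\eta$ and $\kappa<1$ so that the chord over $[\delta,1-\eta]$ has slope less than $\kappa$. By concavity, moving either endpoint to the right decreases the slope. This proves (11).

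Fix $\kappa'\in(\kappa,1)$. Since $\bar w\le n^{1-\gamma}\xi^2/t^2$, we have $2^{\kappa'\bar w}\le e^{c_0\xi^2}$ for some $c_0<1/2$. Hence $\mathbb E2^{\kappa'\bar w}-1\le\mathbb E[we^{c_0\xi^2}]\le Ct^{-p}$.

By (10), $4^{w'}\le e^{\xi^2/4}$. Dominated convergence gives $\mathbb E4^{w'}\to1$, and a Gaussian tail bound gives the last inequality. □

We next introduce a score that controls selection along one path. Let $p<\infty$ and $k\le n$, and run (5) on $\mathcal T_k$ with nonnegative weights $w$. For a node $v$ with $|\mathcal P(v)|=\ell$, put

$$\Sigma_v=\sum_{b\in\mathcal P(v)\setminus\{v\}}(w_b\wedge n),\qquad V_v=\sum_{b\in\partial\mathcal P(v)}\big(X_b\wedge(n-h(b))\big),$$

$$\Lambda_v=w_v+\Sigma_v+V_v-\ell.$$

The score $\Lambda_v$ is nondecreasing in the weights, and it increases by at most their total increase. This holds because each $X_b$ is a maximum of sums and the sets $\mathcal C(b)$ involved are disjoint. Furthermore,

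$$v\text{ is selected}\ \Longrightarrow\ \Lambda_v\ge\min(X_{(0,0)},n-k)\ge0.\tag{13}$$

To see this, list $\mathcal P(v)$ as $v_1,\dots,v_\ell$ from the root. Split $\Lambda_v$ into $\ell$ terms, the $i$-th containing $-1$, the weight of $v_i$ and the contributions of its children off the path. If no truncation is active, (5) gives $\Lambda_v=X_{(0,0)}$. Otherwise, let $i$ be the last index with an active truncation. The later terms sum to $X_{v_{i+1}}>0$, or to $0$ if $i=\ell$. The truncated quantity at index $i$ is at least $n-k+i$, so the first $i$ terms sum to at least $n-k$.

**Lemma 7.5** (pure noise). *Let $t=\tau_n(A)$.*

1. *Let $p<\infty$ and $w_v=|\xi_v/t|^p$. For $k\le n$ and $-1\le x\le n-k$,*
$$N_k(x):=\mathbb E\#\{v\in\mathcal T_k:\ w_v>\delta n,\ \Lambda_v\ge x\}\le C\sigma\,2^{-(1-\kappa)(n-k)-\kappa x}.$$
2. *For $2<p\le\infty$, $\ \mathbb E|\mathcal T_n^p(\xi,t)|\ge At^2/4$.*

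*Proof.* Assume first that $p<\infty$. Write $X^{(k)}$ for the root value on $\mathcal T_k$, and put

$$g_k=\mathbb E2^{\kappa(X^{(k)}\wedge(n-k))},\qquad\Gamma_k=\prod_{1\le h<k}g_h^2.$$

*Step 1: one path.* Let $\pi=\mathbb P(w_1+\dots+w_n>n,\ w_1>(1-\eta)n)$, with independent weights. Let $M$ count the weights exceeding $(1-\eta)n$. Symmetry and the inequality $M\le1+M(M-1)$ give

$$n\pi\le\Pi_n(t)+n^2H((1-\eta)n)^2\le\Pi_n(t)+n^22^{-3n/2}.$$

Hence $H(n)\le\pi\le2\sigma2^{-n}$.

Fix $v$ with $|\mathcal P(v)|=\ell$. The variables $w_v,\Sigma_v,V_v$ are independent, and $\mathbb E2^{\kappa V_v}\le\Gamma_k$. The event $\Lambda_v\ge x$ reads $w_v\ge n-\Sigma_v-d$, where $d=n-\ell-x+V_v\ge0$.

We condition on $(\Sigma_v,V_v)$ and apply (11). We take $z=n-\Sigma_v$ if $\Sigma_v\le\eta n$, and $z=n$ otherwise. This bounds $\mathbb P(w_v>\delta n,\Lambda_v\ge x)$ by

$$C\Gamma_k2^{\kappa(n-\ell-x)}\Big(\mathbb E[H(n-\Sigma_v);\Sigma_v\le\eta n]+H(n)\,\mathbb E[2^{\kappa\Sigma_v};\Sigma_v>\eta n]\Big).$$

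The first expectation is at most $\pi$. By (12), the second is at most $2^{-(\kappa'-\kappa)\eta n}(1+Ct^{-p})^n\le1$. There are $2^{\ell-1}$ nodes for each $\ell\le k$, so

$$N_k(x)\le C\Gamma_k\,\sigma\,2^{-(1-\kappa)(n-k)-\kappa x}.\tag{14}$$

*Step 2: small weights.* Let $X'^{(k)}$ be the root value for the weights $w'$. Put $\omega_k=\mathbb E4^{X'^{(k)}}-1$ and $\omega_0=0$. For $x\ge0$,

$$4^{(w'-1+x)_+}-1\le(4^{w'-1}-1)_++4^{w'-1}(4^x-1).$$

Thus (5) and (12) give $\omega_k\le e^{-ct^2}+0.3(2\omega_{k-1}+\omega_{k-1}^2)$. By induction, $\omega_k\le4e^{-ct^2}=o(1/n)$.

A positive root value requires a root weight above $1/2$ or a child value above $1/4$. Markov's inequality then gives $\mathbb P(X'^{(k)}>0)=o(1/n)$, uniformly in $k$.

*Step 3: bounding $\Gamma_k$.* Let $0\le x\le n-k$. If $X^{(k)}>x$, then either a selected weight exceeds $\delta n$, or $X'^{(k)}>x$. By (13),

$$\mathbb P(X^{(k)}>x)\le N_k(x)+\mathbb P(X'^{(k)}>x).\tag{15}$$

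Integrating against $\kappa(\log2)2^{\kappa x}\,dx$ and using (14), we obtain

$$g_k-1\le C\Gamma_k\sigma(n-k)2^{-(1-\kappa)(n-k)}+\omega_k.$$

If $\Gamma_k\le2$, it follows that $\log\Gamma_{k+1}\le2\sum_{h\le k}(g_h-1)\le C\sigma+o(1)\le\log2$. Since $\Gamma_1=1$, induction gives $\Gamma_n\le2$. This proves assertion 1.

*Step 4: the lower bound.* By (15), $\sum_{k\le n}\mathbb P(X^{(k)}>0)=o(1)$. Fix a path from the root to the finest level of $\mathcal T_n$. With probability at least $1/2$, independently of the weights on the path, all its boundary nodes have $X=0$.

We now use the classical cycle lemma. A finite sequence with positive sum has a cyclic shift whose partial sums are all positive: start just after the last minimum of the partial sums. By exchangeability, with probability at least $\Pi_n(t)/n$, all partial sums of $w-1$ from the leaf towards the root are positive.

When both events occur, the selected tree equals this path. These outcomes are disjoint for the $2^{n-1}$ paths, so

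$$\mathbb E|\mathcal T_n^p(\xi,t)|\ge n\,2^{n-1}\,\frac{\Pi_n(t)}{2n}=\frac{At^2}4.$$

Finally, let $p=\infty$. Then $\mathbb P(|\xi|>t)\sim\sigma2^{-n}$. Each of the $2^{n-k}$ nodes of height $k\le3n/4$ is selected with probability at least $(1-o(1))2^{k-1}\sigma2^{-n}$. Summing gives the lower bound $(3/8-o(1))At^2$. □

By monotonicity and stochastic domination, assertion 2 implies, for any signal,

$$\mathbb E|\mathcal E_b(y,t)|\ge At^2/4\qquad\text{if }h(b)\ge n\text{ and }t\le\tau_n(A).\tag{16}$$

The next lemma brings in the signal without any increase of the threshold.

**Lemma 7.6.** *Let $t=\tau_n(A)$ and $h(b)=k\le n$. Then*

$$\mathbb E\#\{v\in\mathcal E_b(y,t):\ |y_v|>u,\ |\mu_v|\le u/2\}\le C\sigma\,2^{-c(n-k)}\Big(1+\frac{e(b)}{t^2}\Big).$$

*Proof.* Let $\varphi$ be the standard Gaussian density. On $(0,\infty)$, the density of $|y_v|$ is

$$2\varphi(x)e^{-\mu_v^2/2}+2\varphi(x)e^{-\mu_v^2/2}\big(\cosh(\mu_vx)-1\big).$$

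We may therefore realize $|y_v|=(1-I_v)|\xi_v^0|+I_vY_v$. Here $I_v$ is Bernoulli with mean $1-e^{-\mu_v^2/2}$, and the standard Gaussian array $\xi^0$ is independent of $(I,Y)$. Then

$$\mathbb E[I_vY_v^2]=1+\mu_v^2-e^{-\mu_v^2/2}\le\tfrac32\mu_v^2.$$

If $|\mu_v|\le u/2$, the inequality $\cosh x-1\le x^2e^{|x|}/2$ gives

$$\mathbb P(I_v=1,Y_v>u)\le\mu_v^2\int_u^\infty x^2\varphi(x-|\mu_v|)\,dx\le\mu_v^2e^{-c_1n}.$$

The nodes with $I_v=1$ thus contribute at most $e(b)e^{-c_1n}$. Since $\sigma/t^2=A/n$, this is within the stated bound when $c$ is small.

If $p=\infty$, the nodes with $I_v=0$ contribute at most $2^k\mathbb P(|\xi|>t)\le2\sigma2^{k-n}$, and the proof is complete.

Let $p<\infty$. Put $z_v=I_v(Y_v/t)^p$ and $Z_v=\sum_{v'\in\mathcal C(v)}(z_{v'}\wedge1)$. Since $z_v\wedge1\le I_vY_v^2/t^2$, we have $\mathbb EZ_b\le3e(b)/(2t^2)$.

Condition on $(I,Y)$ and set $S=\{v\in\mathcal C(b):Z_v\ge1\}$. This set is empty or a subtree rooted at $b$, and it has at most $Z_b$ nodes per level. Its nodes with $I_v=0$ contribute at most $nZ_b\mathbb P(|\xi|>u)$, whose mean is again within the bound.

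The boundary of $S$ in $\mathcal C(b)$ has at most $1+2Z_b$ nodes per level. Below a boundary node $b'$, the weights $|y_v/t|^p$ are at most $w_v^0+z_v$, where $w^0_v=|\xi^0_v/t|^p$ and $\sum z_v<1$. Let $v\in\mathcal C(b')$ be a counted node with $I_v=0$. Then $v\in\mathcal E_{b'}(y,t)$ and $w_v^0>\delta n$. By (13), its score in $\mathcal C(b')$ is nonnegative for the actual weights, hence at least $-1$ for the weights $w^0$. By Lemma 7.5, the conditional expected number of these nodes is at most

$$(1+2Z_b)\sum_{h\le k}N_h(-1)\le C(1+Z_b)\,\sigma\,2^{-(1-\kappa)(n-k)}.$$

Taking expectations ends the proof. □

**Lemma 7.7.** *If $p>2$ and $\liminf t_\epsilon L_\epsilon^{-a_p}<m_*$, the maxisets of $\hat f_p$ at the rates $\rho_\beta(\lambda_\epsilon)$ and $\rho_\beta(\epsilon)$ are empty.*

*Proof.* There are $\eta_1\in(0,1)$ and a sequence $\epsilon\to0$ along which

$$t=t_\epsilon\le(1-\eta_1)\sqrt{2\log2}\,h^{a_p},\qquad\text{where }h=\lfloor(1-\eta_1)(2-r)\log_2(1/\epsilon)\rfloor.$$

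Along this sequence $J=j_{\lambda_\epsilon}\sim2\log_2(1/\epsilon)$, so $J>h$. Each $|y_v|$ exceeds $t(h+1)^{1/p}$ with probability at least $2^{-(1-\eta_1)h}$. Hence, with probability at least $1-2^J\exp(-2^{\eta_1h-1})\ge1/2$, every node of height $h$ has such a descendant.

On this event all nodes of height at least $h$ are selected. This is clear for $p=\infty$. For $p<\infty$ we have $X>1$ at height $h$, and (5) carries this inequality to all greater heights. By (7), the risk at every $f$ is at least

$$c\epsilon^22^{J-h}\ge ct^{-2}2^{-h}=\epsilon^{(1-\eta_1)(2-r)+o(1)}.$$

Both rates equal $\epsilon^{2-r+o(1)}$ along the sequence. □

#### 7.3.2. Proof of Theorem 5.1

Write $\lambda=\lambda_\epsilon$, $t=t_\epsilon$ and $J=j_\lambda$, so that $\hat T=\mathcal T_J^p(y,t)$.

**Proof of (3).** Consider the deterministic trees

$$Q=\{v:\mathbb P(v\in\hat T)>1/2\},\qquad U=\mathcal T_J^p(\mu,t/K),$$

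and put $\Theta=\|\mu_{U^c}\|^2$. We have $\|\mu_{Q^c}\|^2\le2R$ and, by (7), $|Q|\le CR$. The coefficients of levels $j\ge J$ are part of the risk, and $U\subseteq\mathcal T^p_{j_{\lambda/K}}(\theta,\lambda/K)$. It therefore suffices to prove $\Theta\le CR$.

If $p\le2$, take $K=20$. Suppose that $b\in\partial U$ belongs to $\hat T$. By the triangle inequality, the $\ell_p$-mean of $\xi$ on $\mathcal E_b(y,t)$ exceeds $19t/20>\sqrt8$. So does its $\ell_2$-mean. By Lemma 7.3 this has probability at most $1/4$. Hence $Q\subseteq U$ and $\Theta\le2R$.

Let $p>2$. Lemma 7.1(2) gives

$$\Theta\le2R+(t/K)^2|Q\setminus U|.\tag{17}$$

This settles the case where $t$ is below any fixed constant. Fix a small $A=A(p)$, to be specified, and let $n$ be the largest integer with $\tau_n\le t$. We may assume that $n$ is large and $\tau_n\le t<\tau_{n+1}\le2\tau_n$. Let $u$ be the level associated with $\tau_n$.

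*Step 1: nodes of large height.* We claim that

$$\#\{v\in Q:h(v)>n\}\le CR/t^2.\tag{18}$$

We may assume $J>n$. The tree $Q_0=\{v\in Q:h(v)>n+1\}$ has $|Q_0|+1$ boundary nodes, all of height at least $n+1$. For such a node $b$, $|\hat T\cap\mathcal C(b)|$ is the product of $|\mathcal E_b(y,t)|$ and the indicator that all strict ancestors of $b$ are selected. This indicator has mean at least $1/2$.

Harris' inequality [12] states that nondecreasing functions of independent variables are nonnegatively correlated. Both factors are nondecreasing in the $|y_v|$. With (16) applied at $n+1$, we get

$$\mathbb E|\hat T|\ge(|Q_0|+1)At^2/8.$$

The set in (18) lies in $Q_0\cup\partial Q_0$, so the claim follows from (7).

*Step 2: nodes with little signal below them.* We claim that, for $A$ small and $K$ large, $b\notin Q$ whenever

$$h(b)\le n,\qquad e(b)\le t^2(n+1-h(b))^2,\qquad\mathcal E_b(\mu,2t/K)=\emptyset.\tag{19}$$

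By Lemma 7.1(3), $|\mu_v|\le C_1u/K\le u/2$ on $\mathcal C(b)$, with $C_1=C_1(p)$. Put $S=\mathcal E_b(y,t)\subseteq\mathcal E_b(y,\tau_n)$. By Lemma 7.6, the probability that $S$ contains a node with $|y_v|>u$ is at most

$$2CA\max_{i\ge0}2^{-ci}\big(1+4(i+1)^2\big).$$

Choose $A$ so that this is at most $1/4$.

Suppose that $S$ is nonempty and has no such node. Then $p<\infty$. On $S$ we have $|\xi_v|\le(1+C_1/K)u$, and $\|\xi/S\|_p>(1-2/K)\tau_n$. By (10), for $K$ large,

$$\|\xi_S\|^2\ge9(1+C_1/K)^{2-p}(1-2/K)^p|S|>8|S|.$$

This has probability at most $1/4$. Thus $\mathbb P(b\in\hat T)\le1/2$, as claimed.

*Step 3: covering $Q$.* Let $G$ be the set of $v\in Q\setminus U$ such that $h(v)>n$ or $e(v)>t^2(n+1-h(v))^2$. Then $U\cup G$ is a tree. Nodes of equal height have disjoint sets of descendants, so (18) gives

$$|G|\le\frac{CR}{t^2}+\frac\Theta{t^2}\sum_{i\ge1}i^{-2}\le\frac{CR+2\Theta}{t^2}.$$

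Let $G'$ be the union of $G$ and of the sets $\mathcal E_b(\mu,2t/K)$, $b\in\partial(U\cup G)$. Every boundary node $b$ of the tree $U\cup G'$ has $\mathcal E_b(\mu,2t/K)=\emptyset$. If such a node belonged to $Q$, it would satisfy (19), because it is not in $U\cup G$. This contradicts Step 2. Hence $Q\setminus U\subseteq G'$.

If $p=\infty$, then $G'=G$. If $p<\infty$, Lemma 7.1 gives

$$(2t/K)^p|G'\setminus G|\le\sum_{v\in G'}|\mu_v|^p\le(t/K)^p|G'|.$$

In both cases $|G'|\le2|G|$. Now (17) yields $\Theta\le CR+4\Theta/K^2$, which proves (3) for $K\ge3$.

Since $\lambda_\epsilon$ is continuous and tends to $0$, it takes all sufficiently small positive values. The inclusion $MS\subseteq\mathcal W_p^\beta$ follows from (3) and (2).

**Sufficiency.** Let $f\in\mathcal W_p^\beta$. If $p>2$, assume $t\ge\tau_n(A)$, where now $n=n_\epsilon$. Constants may depend on $f,s,\beta,p$ and $A$. Put

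$$N=\rho_\beta(\lambda)/\lambda^2\asymp2^{J-n},\qquad U=\mathcal T_J^p(\mu,2t).$$

We must show that $R\le Ct^2N$. We have $N\to\infty$ and $n\asymp J$, so $J^{2a_p}\le Ct^2$ by (9). By Lemma 7.2 and the definition of $\mathcal W_p^\beta$, the tree $U$ has at most $CN$ nodes per level, and

$$|U|+\sum_{v\notin U}\mu_v^2\le Ct^2N.\tag{20}$$

By (7), it remains to bound $\mathbb E|\hat T|$ and $\mathbb E\|\mu_D\|^2$, where $D=U\setminus\hat T$.

*The size of $\hat T$.* Let $p>2$. Put $T'=\mathcal T_J^p(y,\tau_n)\supseteq\hat T$, and let $u$ be associated with $\tau_n$. Define

$$S=U\cup\{v:h(v)>n\},\qquad\mathcal H=\{v\in T'\setminus S:|y_v|>u\}.$$

The boundary of $S$ has at most $CN$ nodes per level, all of height at most $n$. We count separately the nodes with $|\mu_v|>u/2$, and apply Lemma 7.6 at each boundary node. This gives

$$n\,\mathbb E|\mathcal H|\le\frac{4n}{u^2}\|\mu_{U^c}\|^2+C\tau_n^2\Big(N+\frac{\|\mu_{U^c}\|^2}{\tau_n^2}\Big)\le Ct^2N.$$

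Let $S^+$ be the smallest tree containing $S\cup\mathcal H$. Each node of $\mathcal H$ adds at most $n$ nodes to $S$, so $\mathbb E|S^+|\le Ct^2N$. If $p\le2$, simply put $T'=\hat T$ and $S^+=U$.

In all cases $F=T'\setminus S^+$ satisfies $\|y_F\|^2\ge9|F|$. For $p\le2$ this follows from Lemma 7.1(2) and $t\ge3$. For $2<p<\infty$ it follows from Lemma 7.1(2) and (10). For $p=\infty$ the set $F$ is empty. Lemma 7.3 now gives

$$3\sqrt{|F|}\le\|\mu_{U^c}\|+\|\xi_{T'}\|\le\|\mu_{U^c}\|+\sqrt{8|F|}+\sqrt{8|S^+|+\zeta}.$$

Since $3>\sqrt8$, we get $\mathbb E|F|\le Ct^2N$, and hence $\mathbb E|\hat T|\le Ct^2N$.

*The missed coefficients.* We show that $\mathbb E\|\mu_D\|^2\le C|U|$. The set $D$ is the disjoint union of the sets $U_b=\mathcal E_b(\mu,2t)$ over $b\in U\cap\partial\hat T$. For these $b$ we have $\|\mu/U_b\|_p>2t$ and $\|y/U_b\|_p\le t$. Therefore

$$\|\xi/U_b\|_p>\tfrac12\|\mu/U_b\|_p>t.\tag{21}$$

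If $p\ge2$, then $\|\mu_D\|^2\le2t^2|D|+2\|\xi_U\|^2$. For finite $p$, (21) gives $t^p\,\mathbb E|D|\le|U|\,\mathbb E|\xi|^p$. For $p=\infty$, fix for each $v\in U$ a node of $\mathcal C(v)$ with $|\mu|>2t$. The noise at that node must exceed $t$ in absolute value if $v\in D$, so $\mathbb P(v\in D)\le t^{-2}$. In both cases $t^2\,\mathbb E|D|\le C|U|$, which proves the claim.

If $p<2$, put $k_b=|U_b|$. By (21), $\|\xi_{U_b}\|^2>9k_b$ and

$$\|\mu_{U_b}\|\le k_b^{1/p}\|\mu/U_b\|_p\le2\sqrt{k_b}\,\|\xi_{U_b}\|.$$

Hence, by (8),

$$\mathbb E\|\mu_D\|^2\le4\sum_{b\in U}k_b\,\mathbb E[\chi^2_{k_b};\chi^2_{k_b}>9k_b]\le C|U|.$$

Together with (20), this proves assertion 2 and the sufficiency of (4).

**Necessity.** Let $p>2$ and suppose that (4) fails. Then, for every $A$, there are arbitrarily small $\epsilon$ with $t<\tau_n(A)$, where $n=n_\epsilon$. Take $f=f_\beta\in\mathcal W_p^\beta$.

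By (6), there is an integer $d\ge0$, independent of $A$ and $\epsilon$, such that $\vartheta_j>2\lambda$ for all $j<J-n-d$. Let $b$ be a node of level $J-n-d$. Its ancestor at distance $i+1$ has $\mu_v\ge2t\,2^{i/2}$. By Chebyshev's inequality, all strict ancestors of $b$ have $|y_v|>t$ with probability at least $1-\sum_{i\ge0}2^{-i}t^{-2}\ge1/2$.

This event is independent of $\mathcal E_b(y,t)$ and implies $\mathcal E_b(y,t)\subseteq\hat T$. By (16) and (7),

$$\mathbb E\|\hat f_p-f_\beta\|_2^2\ge c\,\epsilon^2\,2^{J-n-d}At^2\ge c'A\,\rho_\beta(\lambda),$$

with $c'$ independent of $A$. Since $A$ is arbitrary, $f_\beta$ is not in the maxiset. □

#### 7.3.3. Proof of Corollary 5.1

Here $\beta=0$. Put $h=(2-r)\log_2(1/\epsilon)$, $n=n_\epsilon$ and $t=t_\epsilon$. For small $\epsilon$ we have $0\le h-n=O(\log n)$. By (9), $\tau_n(1)\sim m_*L_\epsilon^{a_p}$. Theorem 5.1 and Lemma 7.7 therefore settle every case except $a=a_p$, $m=m_*$.

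In that case $t=\sqrt{2\log2}\,h^{a_p}$, and

$$n\log2\le t^2n^{2/p}/2\le n\log2+O(\log n).\tag{22}$$

If $p=\infty$, then $\Pi_n(t)\le n2^{-n}$ and $t^2\asymp n$, so (4) holds. For finite $p$ we use the notation of Lemma 7.4. We have $\Pi_n(t)=\mathbb P(\sum_iw_i>n)$ and $nt^{-p}\asymp n^{2-p/2}$.

Let $4\le p<\infty$. If $\sum_iw_i>n$, then either $\sum_iw_i'>n$, or some $w_i$ exceeds $\max(\delta n,n-\sum_{l\ne i}\bar w_l)$. By (11), (12) and (22),

$$\Pi_n(t)\le0.3^n+CnH(n)(1+Ct^{-p})^n\le C\sqrt n\,2^{-n}.$$

Since $t^2\asymp n^{1-2/p}\ge\sqrt n$, condition (4) holds.

Let $2<p<4$. By the law of large numbers, $w_2+\dots+w_n\ge cnt^{-p}$ with probability at least $1/2$. Hence, by (22),

$$\Pi_n(t)\ge\tfrac12H\big(n(1-ct^{-p})\big)\ge2^{-n}\exp\big(c'n^{2-p/2}-C\log n\big),$$

and (4) fails. □

#### 7.3.4. Proof of Theorem 5.2

Put $\beta'=\beta-(2-r)a_p$. For every fixed $c>0$, we have $\rho_{\beta'}(c\epsilon L_\epsilon^{a_p})\asymp\rho_\beta(\epsilon)$.

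Let $f\in MS(\hat f_p,\rho_\beta(\epsilon))$ for some threshold. Then $\lambda_\epsilon\ge c\epsilon L_\epsilon^{a_p}$ for small $\epsilon$. This follows from Lemma 7.7 if $p>2$, and from $t_\epsilon\ge3$ otherwise. Since $B_p(f,\cdot)$ is nondecreasing, (3) gives

$$B_p\big(f,c\epsilon L_\epsilon^{a_p}/K\big)\le C\rho_\beta(\epsilon).$$

Hence $f\in\mathcal W_p^{\beta'}=\mathcal M_p$.

Conversely, take $t_\epsilon=3L_\epsilon^{a_p}$. When $p>2$, condition (4) holds for $\beta'$, because $\tau_{n_\epsilon}(1)\sim m_*L_\epsilon^{a_p}$ and $m_*<2$. Theorem 5.1, applied with $\beta'$, completes the proof of assertion 1.

Assertion 2 follows from Proposition 5.2. Indeed, $a_p=0$ for $p\le2$, and $a_q-a_p=1/p-1/q$ for $2\le p<q$.

Finally, the proof of Lemma 7.1 shows that $\mathcal T^2_{j_\epsilon}(\theta,\epsilon)$ minimizes $\epsilon^2|S|+\sum_{v\notin S}\theta_v^2$ over trees $S\subseteq\mathcal T_{j_\epsilon}$. It is the tree oracle of [6]. By (7), the risk of every estimator in assertion 3 is therefore at least $cB_2(f,\epsilon)$. Its maxiset thus lies in $\mathcal W_2^\beta=\mathcal M_2$. □
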